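# Monotonicity in $p$ of $l_p$ Recovery on Random Supports under a Null Space Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lowering the exponent in $l_p$ minimization is expected to help in finding sparse solutions of $A_{m\times n}X=b$, yet for an individual system it can destroy recovery. We compare exponents for an arbitrary real matrix and for *all* vectors on a random support. The hypothesis is a margin: for some $0<q\le1$, the largest fraction of the $l_q^q$ mass of a null vector that lies on a random support of density $\rho$ has small expectation. (1) If this expectation is below an absolute constant, then for each $0<p<q$, global $l_p$ minimization recovers, with any prescribed probability less than one, every vector on a random support of density $c\rho$. Here $c$ depends only on $p$ and that probability. If the expectation tends to zero, no density is lost. (2) Under an inverse polylogarithmic margin, all $p\in[0,q]$ succeed simultaneously, at a density smaller by a factor $(\log n)^{O(\log^* n/q)}$. (3) In every unit-norm tight frame of coherence at most $c/\log n$, all concave sparsity penalties, including $l_0$, recover every vector on a random support of expected size $cm/\log^2n$ with high probability. An example shows that some margin is necessary.

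## 1. Introduction

Let $A$ be a real $m\times n$ matrix with $m<n$. Sparse solutions of $AX=b$ are commonly sought through the problems

$$(P_p)\qquad \min_X\ \|X\|_p^p\quad\text{s.t.}\quad AX=b,\qquad 0\le p\le1,$$

where $\|X\|_0^0$ denotes the number of nonzero entries. Experiments with random signals [2, 3] suggest that a smaller exponent gives a sparser solution. Li, Peng, and Yue [1] asked whether this is true in theory. They exhibited a $3\times4$ system for which it is false, and gave a positive statement for $p$ below a constant depending on $(A,b)$. This leaves open what happens for fixed exponents and typical supports, which is the situation in the experiments.

Call $S\subset[n]=\{1,\dots,n\}$ *$p$-recoverable* if every $X$ supported in $S$ is the unique solution of $(P_p)$ with $b=AX$. For $0<q\le1$, put

$$\theta_q(S)=\max_{h\in\ker A,\ h\ne0}\ \frac{\sum_{i\in S}|h_i|^q}{\sum_{i=1}^n|h_i|^q}.$$

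Then $S$ is $q$-recoverable exactly when $\theta_q(S)<1/2$. Gribonval and Nielsen [4] proved that if all sets of size $k$ are $q$-recoverable, then they are all $p$-recoverable for $p<q$. Their argument moves $S$ to the largest entries of a null vector, so it does not apply when only most supports are known to be good.

For Gaussian matrices, recovery thresholds are studied in [5, 6] and, partly by the replica method, in [7]. In particular, Wang, Xu, and Tang [5] showed that $l_1$ can outperform $l_p$ for a fixed support and sign pattern.

For deterministic matrices, the standard guarantees for $0<p<1$ use coherence or restricted isometry [4, 8, 9]. Coherence certifies only sparsity $O(\sqrt m)$ when $n\ge2m$, and the explicit restricted isometries of [10] reach $m^{2/3-o(1)}$. In contrast, $l_1$ minimization recovers signals with random support and random signs up to sparsity of order $m/\log n$ in any incoherent tight frame [11–13]. That theory uses convexity. The corresponding results for $l_0$ assume generic coefficients [11, 14].

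Let $S_\rho$ contain each index independently with probability $\rho$. We prove the following.

(1) Suppose that $\mathbb E\theta_q(S_\rho)$ is below an absolute constant and $0<p\le q$. For $r=c(p,\delta)\rho$, the set $S_r$ is recoverable for all exponents in $[p,q]$ with probability at least $1-\delta$. If $p,q$ are fixed and $\mathbb E\theta_q(S_\rho)\to0$, this holds for $S_\rho$ itself with probability tending to one (Theorem 7).

(2) If $\mathbb E\theta_q(S_\rho)\le c(\log n)^{-12}$, the comparison extends to all $p\in[0,q]$ at once, with a loss of $(\log n)^{O(\log^*n/q)}$ in density (Theorem 10).

(3) In a unit-norm tight frame of coherence at most $c/\log n$, a random support of expected size $cm/\log^2n$ is, with high probability, $p$-recoverable for every $p\in[0,1]$. For fixed $p>0$ and large $n$, size $cm/\log n$ is allowed, with $c$ absolute (Theorem 12).

In (1) and (2) the matrix is arbitrary and both problems may be nonconvex. In all three results the signs and magnitudes may be chosen after the support is known. Example 2 shows that $q$-recoverability alone cannot replace the margin.

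The proofs show that every bad support contains a subset with a short description. We use the theorem of Park and Pham [15] on selector processes. The volume argument in a quotient of $l_q$ is the one used for Gelfand widths in [16]. The schedule in Theorem 9 follows a pattern familiar from range queries [17].

## 2. The Sparsity of $l_p$ Minimization on Random Supports

Write $N=\ker A$ and $L=10\log(2n)$, where $n\ge2$ and $\log$ is the natural logarithm. The number $\log^*n$ counts the applications of $\log_2$ needed to bring $n$ down to at most $1$. The letters $c,C$ denote positive absolute constants. For a fixed $q\in(0,1]$ put

$$[h]_V=\sum_{i\in V}|h_i|^q,\qquad Y_R=\{y\in N:[y]_{R^c}\le1\},\qquad \kappa=\max_i\theta_q(\{i\})\le1 .$$

The quantity $[\cdot]_V$ satisfies the triangle inequality, and $\theta_q$ is monotone and subadditive.

Let $\Phi$ be the class of nondecreasing concave functions $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi(t)>0$ for $t>0$. A jump at $0$ is allowed. We say that $S$ is *recoverable for $\varphi$* if every $X$ supported in $S$ uniquely minimizes $\sum_i\varphi(|z_i|^q)$ subject to $Az=AX$. These problems include $(P_p)$ for all $0\le p\le q$.

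**Lemma 1** (see [15, Theorem 1.2]). *There is an absolute constant $K\ge1$ with the following property. Let $\omega(S)=\sup_v\sum_{i\in S}v_i$, where $v$ ranges over a bounded set of nonnegative vectors. Suppose that $0<\rho<1$, $t>0$, and $\mathbb E\omega(S_\rho)\le t/K$. Then there is a family $\mathcal G$ with $\sum_{G\in\mathcal G}\rho^{|G|}\le1/2$ such that every $S$ with $\omega(S)\ge t$ contains a member of $\mathcal G$.*

The lemma applies to $\omega=\theta_q$. We set $\theta_0=1/(160K)$.

We first show that the behavior found in [1] can be typical over a polynomially wide range of densities.

**Example 2.** Fix $p\in[0.9,1)$ and an integer $\ell\ge100$ with $\ell^{p-1}\le0.08$, and let $M\to\infty$. Take $M$ disjoint clusters of indices. Each cluster has $M$ ordinary indices, one hub, and a private block of $10\ell$ indices for each $\ell$-subset $U$ of its ordinary indices. Let $h^U$ equal $1$ on $U$, $\ell$ at the hub, $0.07$ on the block of $U$, and $0$ elsewhere. Choose $A$ whose kernel is spanned by all the $h^U$, and let

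$$M^{-1-1/(\ell+1)}\le r\le M^{-1-1/(\ell+2)}.$$

The ratio of these endpoints is at least a fixed positive power of $n$.

With probability $1-o(1)$, the set $S=S_r$ contains no hub, at most $\ell+2$ ordinary indices of any cluster, and at most $\ell$ indices of any block. Indeed, the expected numbers of violations are at most $Mr$, $M(Mr)^{\ell+3}$, and $O((Mr)^{\ell+1})$.

Within one cluster consider $h=\sum c_Uh^U$, and put $s_1=\sum|c_U|$ and $s_2=|\sum c_U|$. Each ordinary entry has modulus at most $(s_1+s_2)/2$. Hence

$$\|h_S\|_1\le0.58\,\ell s_1+0.51\,\ell s_2,\qquad \|h_{S^c}\|_1\ge0.63\,\ell s_1+\ell s_2,$$

so $\theta_1(S)<0.48$. If $z\ge1$ of the $c_U$ are nonzero, then $h$ has at most $\ell+2+\ell z$ nonzeros in $S$ and at least $9\ell z$ outside. Thus every $X$ supported in $S$ is the unique solution of both $(P_1)$ and $(P_0)$.

Now let $X$ have independent uniform entries $\pm1$ on $S$. The clusters are independent and $M(Mr)^\ell\to\infty$. So with probability $1-o(1)$ we have $X=1$ on some $U$. Since $10(0.07)^p<0.92$,

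$$\|X-h^U\|_p^p-\|X\|_p^p\le-\ell+\ell^p+10\ell(0.07)^p<0 .$$

Every solution of $(P_p)$ is then strictly denser than the solution of $(P_1)$.

For the positive results we count sets by describing them. A sender makes a finite sequence of choices for a receiver, who knows only $A$ and the fixed parameters. The earlier choices determine whether the message has ended. If it has not, they determine a countable list of next options, with positive weights of total at most $1$. An option of weight $w$ costs $\log(1/w)$, and costs add. Thus one of $k$ options costs $\log k$, and an integer $j\ge0$ can be sent at cost $2\log(j+2)$. By Kraft's inequality, the sum of $e^{-\mathrm{cost}}$ over all complete messages is at most $1$.

**Lemma 3.**

*(i) Suppose that for each $S$ in a family $\mathcal B$ some message determines a set $Q\subset S$ with $|Q|\log(1/r)-\mathrm{cost}\ge E$. Then $\mathbb P(S_r\in\mathcal B)\le e^{-E}$.*

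*(ii) Under the hypotheses of Lemma 1, every set $T$ has a subset $T_0$ with $\omega(T\setminus T_0)<t$ that can be sent at cost at most $|T|\log(1/\rho)+1/2$. Also $\mathbb P(\omega(S_r)\ge t)\le r/\rho$ for $r\le\rho$.*

*(iii) Let $v\ge0$ satisfy $\sum v_i\le M$ and be known to the receiver up to a positive factor. Every set $W$ has a subset $J$ with $|J|\ge\sum_{i\in W}\min(v_i,1)-M/80$ that can be sent at cost $C(1+|J|)$.*

*Proof.* For (i), sum $\mathbb P(Q\subset S_r)=r^{|Q|}\le e^{-E}e^{-\mathrm{cost}}$ over the messages used.

For (ii), let $T_0$ be the union of a maximal disjoint collection of members of $\mathcal G$ contained in $T$. Over all disjoint unions of members of $\mathcal G$, we have $\sum\rho^{|T_0|}\le\prod_G(1+\rho^{|G|})\le e^{1/2}$. So we may give $T_0$ the weight $e^{-1/2}\rho^{|T_0|}$. The second assertion is a union bound, since $\emptyset\notin\mathcal G$.

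For (iii), take $J=\emptyset$ if the asserted lower bound is nonpositive. Otherwise put $H_s=\{i:v_i>s\}$. The integral of $|W\cap H_s|-|H_s|/80$ over $0<s<1$ is at least that bound. Choose $s$ at which the integrand is at least the bound, and let $J=W\cap H_s$. Then $|H_s|\le80|J|$. The set $H_s$ is determined by its size, and one bit for each of its elements specifies $J$. □

To a set $S$ and a vector $h\in N$ we attach the quantities

$$\begin{gathered}u_i=|h_i|^q,\qquad B=\{i:u_i\ge1\},\qquad T=B\setminus S,\\ \Lambda=[h]_{B^c},\qquad\lambda=[h]_{(S\cup B)^c},\qquad a=\sum_{i\in S}\min(u_i,1),\qquad d=\sum_{i}\min(u_i,1).\end{gathered}\tag{1}$$

Thus $d=|B|+\Lambda=a+|T|+\lambda$. If $B\neq\emptyset$, then $\min(u_i,1)\ge u_i/\max_ju_j$, and therefore

$$d\ge1/\kappa .\tag{2}$$

**Lemma 4.** *If $S$ is not recoverable for $\varphi\in\Phi$, some nonzero $h\in N$ satisfies*

$$\sum_{i\in S}\varphi(u_i)\ge\sum_{i\notin S}\varphi(u_i).\tag{3}$$

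*If also $\theta_q(S)<1/2$, then a multiple of $h$ satisfies*

$$a\ge|T|+\lambda,\qquad\Lambda\le2\lambda,\qquad B\ne\emptyset .\tag{4}$$

*Proof.* Take $X$ supported in $S$ and a feasible $X+h\ne X$ whose penalty is no larger. Subadditivity of $\varphi(|\cdot|^q)$ gives (3).

On the finite set $\{0,u_1,\dots,u_n\}$, the function $\varphi$ agrees with a nonzero nonnegative combination of functions $u\mapsto\min(tu,1)$. Hence

$$f(t)=\sum_{i\in S}\min(tu_i,1)-\sum_{i\notin S}\min(tu_i,1)$$

is nonnegative for some $t>0$. It is negative for $0<t\le1/\max_i u_i$ and constant for large $t$, so it attains its maximum. Rescale $h$ so that this happens at $t=1$. Then $B\ne\emptyset$ and $f(1)=a-|T|-\lambda\ge0$. The right derivative of $f$ at $1$ is $\Lambda-2\lambda$, which must be nonpositive. □

The next lemma approximates a null vector on an unknown set. Its cost depends on a codimension and not on $n$.

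**Lemma 5.** *Let $R\subset[n]$, let $0<\alpha<1$, and let $F$ be a subspace of $N$ of codimension at most $\nu$. There is a list of at most $(3/\alpha)^{\nu/q}$ vectors in $Y_R$ with the following property. Whenever $W\subset R^c$ satisfies*

$$[f]_W\le\alpha[f]_{R^c}\qquad(f\in F),\tag{5}$$

*every $y\in Y_R$ has a member $g$ of the list with $[y-g]_W\le4\alpha$.*

*Proof.* Equip $N/F$ with $|y+F|=\min_{f\in F}[y-f]_{R^c}$, and factor out the subspace on which this vanishes. In the resulting space, of dimension $\nu'\le\nu$, a ball of radius $s$ has volume proportional to $s^{\nu'/q}$. So a maximal subset of $Y_R$ with mutual distances greater than $\alpha$ has at most $(1+2/\alpha)^{\nu/q}$ elements. This subset is the list.

Given $y\in Y_R$, we can write $y-g=f+e$ with $g$ in the list, $f\in F$, and $[e]_{R^c}\le\alpha$. Then $[f]_{R^c}\le3$, and (5) gives $[y-g]_W\le3\alpha+\alpha$. □

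If $\theta_q(W)\le\alpha$, then (5) holds for $F=\{f\in N:f_R=0\}$, with $\nu=|R|$.

**Lemma 6.** *Suppose that $\theta_q(S)\le1/80$, that the receiver knows $R$, and that $h\in N$ satisfies $[h]_{R^c}\le M$. Then a set $Q\subset S$ with $|Q|\ge a-M/16$ can be sent at cost $C(1+|R|/q+|Q|)$.*

*Proof.* Send $R\cap S$, using one bit per element of $R$. This suffices if $M=0$. Otherwise apply Lemma 5 to $M^{-1/q}h$ with $\alpha=1/80$. We can then send, up to scale, a vector $g$ with $[g]_{R^c}\le M$ and $[h-g]_{S\setminus R}\le M/20$.

Apply Lemma 3(iii) to the weights $|g_i|^q$, $i\notin R$. It gives $J\subset S\setminus R$ with

$$|J|\ge\sum_{i\in S\setminus R}\min(u_i,1)-\frac M{20}-\frac M{80}.$$

Take $Q=(R\cap S)\cup J$. □

**Theorem 7.** *Let $0<p\le q\le1$ and $0<r\le\rho<1$, and suppose that $\mathbb E\theta_q(S_\rho)\le\theta_0$. The probability that $S_r$ fails to be $p'$-recoverable for some $p'\in[p,q]$ is at most*

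$$\mathbb P\Big(\theta_q(S_r)\ge\frac1{160}\Big)+\Big(e^{C/p}\,\rho^{\,p/(4q)}\,(r/\rho)^{1/4}\Big)^{1/\kappa}.\tag{6}$$

*The first term is at most $\min\{r/\rho,\ 160\,\mathbb E\theta_q(S_\rho)\}$.*

*Proof.* The last assertion follows from Lemma 3(ii) and Markov's inequality. Consider a set $S$ with $\theta_q(S)<1/160$ that is not $p'$-recoverable. Necessarily $p'<q$. Put $\gamma=p'/q$ and $j_0=\lceil\log_2(1/\gamma)\rceil$.

Firstly, we construct a message from any $h\in N$ with $B\ne\emptyset$. For integers $j\ge-j_0$ define

$$\tau_j=\max(2^j,1),\qquad B_j=\{i:u_i\ge\tau_j\},\qquad d_j=\sum_i\min(u_i/\tau_j,1),$$

$$M_j=\Lambda+\sum_{i\in B}\min(u_i,2^j),\qquad D=\sum_{j\ge-j_0}d_j .$$

These satisfy $|B_j|\le d_j$, $[h]_{B_j^c}\le M_j\le\tau_jd_j$, and $M_{j+1}\le2M_j$.

Send the set $T_0\subset T$ given by Lemma 3(ii) with $t=1/160$. Then $Z=S\cup(T\setminus T_0)$ has $\theta_q(Z)\le1/80$. Also send $j_0$, the integer $j_1=\lfloor\log_2\max_iu_i\rfloor$, and $\lfloor\log_2u_i\rfloor$ for each $i\in T_0$. These integers cost at most $CD$, because $\sum_{i\in B}(1+\lfloor\log_2u_i\rfloor)=\sum_{j\ge0}|B_j|$.

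For $j=j_1,j_1-1,\dots,-j_0$ we send a set $R_j$ such that

$$R_j\subset B_j,\qquad[h]_{R_j^c}\le2M_j .\tag{7}$$

We start from $R_{j_1+1}=\emptyset$, which satisfies (7). Given $R_{j+1}$, use Lemma 5 to send, up to scale, a vector $g$ with

$$[g]_{R_{j+1}^c}\le4M_j,\qquad[h-g]_{Z\setminus R_{j+1}}\le M_j/5 .$$

The set $H=\{i\notin R_{j+1}:|g_i|^q\ge\tau_j/2\}$ has at most $8d_j$ elements and is determined by its size. Send that size and the subset $H\cap B_j$, and put

$$R_j=R_{j+1}\cup(H\cap B_j)\cup(T_0\cap B_j).$$

Every $i\in B_j\setminus R_j$ lies in $Z$ and has $|g_i|^q<u_i/2$, so $u_i\le2|h_i-g_i|^q$. Hence $[h]_{R_j^c}\le M_j+2M_j/5$, which proves (7). Since $d_j\ge1$, this step costs at most $Cd_j/q$.

Finally, $M_{-j_0}\le\Lambda+\gamma d$. Lemma 6 therefore completes a message that determines $Q\subset S$ with

$$|Q|\ge a':=a-\frac{\Lambda+\gamma d}8,\qquad \mathrm{cost}\le|T|\log\frac1\rho+C_1\Big(\frac Dq+|Q|\Big).\tag{8}$$

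Secondly, we choose $h$. Put

$$E=\frac p{4q}\log\frac1\rho+\frac14\log\frac\rho r-\frac{5C_1}p .$$

We take $C=5C_1$ in (6), so we may assume that $E>0$. Then $\log(1/r)>C_1$. By (8), the quantity $|Q|\log(1/r)-\mathrm{cost}$ is at least

$$\Psi=a'\Big(\log\frac1r-C_1\Big)-|T|\log\frac1\rho-\frac{C_1D}q .$$

By (3), there is $h\in N$ with $\sum_i|h_i|^{p'}=1$ and $x:=\sum_{i\in S}|h_i|^{p'}\ge1/2$. Evaluate all the quantities above at $\tau^{-1/q}h$. Let $\langle\cdot\rangle$ denote integration over $\tau>0$ against $\gamma(1-\gamma)\tau^{\gamma-1}d\tau$. For $u\ge0$,

$$\langle1_{\{u\ge\tau\}}\rangle=(1-\gamma)u^\gamma,\qquad\langle(u/\tau)1_{\{u<\tau\}}\rangle=\gamma u^\gamma .$$

Consequently

$$\langle a\rangle=x,\quad\langle d\rangle=1,\quad\langle\Lambda\rangle=\gamma,\quad\langle|T|\rangle=(1-\gamma)(1-x),\quad\langle D\rangle=j_0+\frac1{1-2^{-\gamma}}\le\frac4\gamma .$$

It follows that $\langle a'\rangle=x-\gamma/4\in[1/4,1]$ and $\langle a'-|T|\rangle\ge\gamma/4$. Writing $\log(1/r)=\log(1/\rho)+\log(\rho/r)$, we obtain $\langle\Psi\rangle\ge E\langle d\rangle$. So $\Psi\ge Ed$ for some $\tau$.

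At this $\tau$ the set $B$ is nonempty. Otherwise we would have $\Lambda=d$ and $a\le d/160$, which gives $a'<0$ and $\Psi<0$. Thus the message exists, and $\Psi\ge E/\kappa$ by (2). Lemma 3(i) proves (6). □

Testing with a single null vector shows that $\rho\le\mathbb E\theta_q(S_\rho)$. So for fixed $p$ and $q$, the bound (6) with $r=\rho$ tends to zero whenever $\mathbb E\theta_q(S_\rho)$ does.

The preceding proof pays for every dyadic scale of $h$, and at $p=0$ the number of scales is unrestricted. We now give a description whose cost does not depend on the scales.

Fix disjoint sets $T_0$ and $Z$, of which the receiver knows only $T_0$, and put $O=(T_0\cup Z)^c$. For $P\subset Z$ and $\alpha<1$, call a subspace $F\subset N$ *$\alpha$-clean for $P$* if

$$[f]_{Z\setminus P}\le\alpha[f]_{(T_0\cup P)^c}\qquad(f\in F).$$

An equivalent condition is $(1-\alpha)[f]_{Z\setminus P}\le\alpha[f]_O$. The property therefore persists when $P$ grows.

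**Lemma 8.** *Let $L^{-12}\le\alpha\le L^{-4}$ and $\beta=L^3\alpha$. Suppose that the receiver knows $P$ and a subspace $F$ of codimension at most $\nu$ that is $\alpha$-clean for $P$. Then a set $J\subset Z\setminus P$ satisfying*

$$[h]_{Z\setminus(P\cup J)}\le\beta[h]_{(T_0\cup P)^c}\qquad\text{for all }h\in N\tag{9}$$

*can be sent at cost $C(1+\nu+|J|)(\log L)/q$.*

*Proof.* Put $R=T_0\cup P$ and $W=Z\setminus P$. We choose disjoint sets $I_1,I_2,\dots\subset W$ as follows. Suppose that some $y^{(s)}\in Y_R$ has $[y^{(s)}]_{W'}>\beta$, where $W'=W\setminus(I_1\cup\dots\cup I_{s-1})$. Since $\sum_{k\le n}1/k\le L$, for some $k$ the $k$th largest of the numbers $|y_i^{(s)}|^q$, $i\in W'$, is at least $\beta/(kL)$. Let $I_s$ consist of the indices of the $k$ largest. When no such vector remains, $J=\bigcup_sI_s$ satisfies (9).

Send $\ell=|J|$. If $\ell>0$, take independent $\xi_s$ uniform on $[-1,1]$ and form

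$$y=\sum_s\xi_s\,(|I_s|/\ell)^{1/q}\,y^{(s)}\in Y_R .$$

For $i\in I_s$, the coefficient $z_i$ of $\xi_s$ in $y_i$ satisfies $|z_i|^q\ge\beta/(L\ell)$. Moreover $\mathbb P(|y_i|<|z_i|/L)\le1/L$. Put $\tau=\beta/(2L^2\ell)$. We can then fix the $\xi_s$ so that $|y_i|^q\ge2\tau$ for all but $\ell/L$ indices of $J$.

Send the vector $g$ given by Lemma 5. At most $4\alpha/\tau=8\ell/L$ indices of $W$ have $|y_i-g_i|^q>\tau$. So all but $9\ell/L$ elements of $J$ lie in the known set

$$H=\{i\notin R:|g_i|^q\ge\tau\},\qquad|H|\le2L^2\ell/\beta .$$

Sending $J\cap H$ costs at most $\ell\log(2eL^2/\beta)\le C\ell\log L$. Send the number of remaining elements, and then name each of them at cost $\log n$. This adds at most $C\ell$. □

**Theorem 9.** *Let $T_0$ be known to the receiver, and let $Z$ be disjoint from $T_0$ with $\theta_q(Z)\le L^{-12}$. There is a set $P\subset Z$ with*

$$[h]_{Z\setminus P}\le\tfrac12[h]_{(T_0\cup Z)^c}\qquad\text{for all }h\in N\tag{10}$$

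*that can be sent at cost $C(1+|P|+|T_0|\log^*n)(\log L)/q$.*

*Proof.* We apply Lemma 8 in rounds $j=1,2,\dots$, starting from $P_0=\emptyset$. Round $j$ produces a set $J_j$, and we put $P_j=P_{j-1}\cup J_j$. We stop at the first empty $J_j$ and call the resulting set $P$. Since $\beta\le1/L$ in every round, (9) then gives (10). It remains to supply the clean subspaces and to bound their codimensions.

Put $J_0=T_0$ and $\nu_j=\min_{0\le i\le j}|J_i|$. Let $F_j=\{h\in N:h_{J_i}=0\}$, where $i$ is the first index attaining this minimum. After round $j$ the receiver knows $F_j$, and its codimension is at most $\nu_j$. By hypothesis $F_0$ is $L^{-12}$-clean for $P_0$.

We claim that if round $j$ uses the parameter $\alpha$, then $F_j$ is $2L^3\alpha$-clean for $P_j$. In particular it is $\frac12$-clean. There are two cases.

(1) If $F_j$ is defined by $h_{J_j}=0$, the claim follows directly from (9).

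(2) Otherwise $F_j=F_{j-1}$, which by induction is $\frac12$-clean for $P_{j-1}$. Its elements satisfy $[f]_{(T_0\cup P_{j-1})^c}\le2[f]_O$, and (9) again gives the claim.

Call $1,2,4,16,2^{16},\dots$ *towers*, so that the tower following $t$ is $2^t$. We schedule the rounds as follows.

| Round $j$ | Subspace used | $\alpha$ |
|---|---|---|
| a tower | $F_0$ | $L^{-12}$ |
| any other power of $2$ | $F_t$, with $t$ the largest tower below $j$ | $L^{-8}$ |
| any other integer | $F_t$, with $t$ the largest power of $2$ below $j$ | $L^{-4}$ |

Since $2L^3\le L^4$, the claim shows that each subspace is as clean as its round requires.

There are at most $|P|+1$ rounds. At most $3\log^*n$ of them are of the first kind, each with codimension at most $|T_0|$. The sequence $\nu_j$ is nonincreasing and $\sum_{j\ge1}\nu_j\le|P|$, so

$$\sum_i2^i\nu_{2^i}\le2|P|.$$

A tower $t$ serves fewer than $t$ rounds of the second kind. A power of two $t$ serves fewer than $t$ rounds of the third kind. The codimensions in these two kinds therefore total at most $4|P|$. Summing the costs in Lemma 8 finishes the proof. □

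**Theorem 10.** *Let $0<q\le1$ and $0<r\le\rho<1$, and suppose that $\mathbb E\theta_q(S_\rho)\le L^{-12}/(2K)$. With probability at least*

$$1-L^{C(\log^*n)/q}\,\frac r\rho ,$$

*the set $S_r$ is recoverable for all $\varphi\in\Phi$ simultaneously. In particular, it is then $p$-recoverable for every $0\le p\le q$.*

*Proof.* Put $t=L^{-12}/2$. By Lemma 3(ii), the event $\theta_q(S_r)\ge t$ has probability at most $r/\rho$. Let $S$ satisfy $\theta_q(S)<t$ and fail to be recoverable for some $\varphi$. Take $h$ satisfying (4).

Send the set $T_0\subset T$ given by Lemma 3(ii). Then send the set $P$ given by Theorem 9 for $Z=S\cup(T\setminus T_0)$. Finally send $Q=P\cap S$, using one bit per element of $P$.

Since $T_0\cup Z=S\cup B$, inequality (10) gives $[h]_{S\setminus P}\le\lambda/2$. By (4),

$$|Q|\ge a-\lambda/2\ge\max(|T|,a/2).$$

Here $a\ge d/2>0$, so $|Q|\ge1$. Also $|P|\le|Q|+|T|\le2|Q|$. The whole message thus costs at most $|Q|\log(\Omega/\rho)$, where $\Omega=L^{C_2(\log^*n)/q}$.

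We may assume that $\Omega r<\rho$. Lemma 3(i), with $E=\log(\rho/(\Omega r))$, bounds the probability of these sets $S$ by $\Omega r/\rho$. □

We turn to incoherent dictionaries, where the Euclidean structure gives a sharper result. From now on $q=1$, and the columns $A_i$ have unit length. Put

$$\mu=\max_{i\ne j}|\langle A_i,A_j\rangle|,\qquad\Delta=\|A\|_{2\to2}^2,\qquad\Gamma=A^TA-I,\qquad\eta=\theta_0/4 .$$

A tight frame has $\Delta=n/m$. Define

$$\omega(V)=\max_{1\le\ell\le n}\ \sup_{h\in\mathcal H_\ell}\ \sum_{i\in V}\big(|(\Gamma h)_i|-\eta/\ell\big)_+,\qquad\mathcal H_\ell=\{h:\|h\|_1+\sqrt\ell\,\|Ah\|_2\le1\}.$$

This function is monotone and subadditive, and it has the form required in Lemma 1. Since $\Gamma h=-h$ on $N$, we have $\kappa\le\mu$ and $\theta_1(V)\le\omega(V)+\eta$.

**Lemma 11.**

*(i) There is an absolute $c_1\in(0,1)$ such that, if $\mu\le c_1/L$ and $\rho=c_1/(\Delta L)$, then $\mathbb E\omega(S_\rho)\le\eta/K$ and $\mathbb P(\omega(S_\rho)>\eta)\le1/(2n)$.*

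*(ii) If $\omega(V)\le2\eta$ and $\sigma\in\{0,\pm1\}^n$ has support $V$, there is $w\in\mathbf R^m$ with $\|A^Tw-\sigma\|_\infty\le3\eta$ and $\|w\|_2\le3\sqrt{|V|}$.*

*Proof.* (i) Put $\varepsilon=\eta/K$ and $\chi_\ell(z)=(|z|-\eta/\ell)_+$. We use $(|z|-s)_+\le z^2/(4s)$. For $h\in\mathcal H_\ell$ and small $c_1$,

$$\rho\sum_i\chi_\ell((\Gamma h)_i)\le\rho\Big(\|h\|_1+\frac{\ell\|A^TAh\|_2^2}{4\eta}\Big)\le\rho\Big(1+\frac\Delta{4\eta}\Big)\le\frac\varepsilon2 .$$

Let $\delta_i$ be the indicators of $S_\rho$, and put

$$\Xi_\ell=\sup_{h\in\mathcal H_\ell}\Big|\sum_i(\delta_i-\rho)\chi_\ell((\Gamma h)_i)\Big|.$$

Then $\omega(S_\rho)\le\varepsilon/2+\max_\ell\Xi_\ell$.

Let $\zeta_i=\pm\delta_i$, with independent uniform signs. The function $\chi_\ell$ is $1$-Lipschitz and vanishes at $0$. Symmetrization and the contraction principle [18, Theorem 4.12] give, for $0<4t\mu\le1$,

$$\mathbb Ee^{t\Xi_\ell}\le\mathbb Ee^{4t\|\Gamma\zeta\|_\infty}\le2n\,e^{16t^2\rho\Delta}.$$

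The last step uses $\cosh z\le1+z^2$ for $|z|\le1$, together with $\sum_i\Gamma_{ij}^2\le\Delta$.

Take $t=2L/\varepsilon$. For small $c_1$ this is admissible, and $\mathbb E\exp(t\max_\ell\Xi_\ell)\le4n^3$. Jensen's inequality and Markov's inequality give the two assertions.

(ii) We may assume that $\ell=|V|\ge1$. The definition of $\omega$ gives

$$|\langle\sigma,\Gamma h\rangle|\le3\eta\big(\|h\|_1+\sqrt\ell\,\|Ah\|_2\big)\qquad(h\in\mathbf R^n).$$

Taking $h=\sigma$ shows that $\|A\sigma\|_2\le2\sqrt\ell$. Hence, for every $h$,

$$\langle\sigma,h\rangle=\langle A\sigma,Ah\rangle-\langle\sigma,\Gamma h\rangle\le3\eta\|h\|_1+3\sqrt\ell\,\|Ah\|_2 .$$

The right side is the support function of the compact convex set $\{e+A^Tw:\|e\|_\infty\le3\eta,\ \|w\|_2\le3\sqrt\ell\}$. So this set contains $\sigma$. □

**Theorem 12.** *There are absolute constants $c,C>0$ such that the following hold for every matrix with unit columns and $\mu\le c/L$.*

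*(1) If $r\le c/(\Delta L)$, then with probability at least $1-1/n$ the set $S_r$ is $p$-recoverable for all $p$ with $C/\sqrt{\log(\Delta L)}\le p\le1$.*

*(2) If $r\le c/(\Delta L^2)$, then with probability at least $1-1/n$ the set $S_r$ is recoverable for every penalty $\sum_i\varphi(|z_i|)$ with $\varphi\in\Phi$. In particular, it is then $p$-recoverable for all $0\le p\le1$.*

*Proof.* Take $\rho$ from Lemma 11. Then $\mathbb E\theta_1(S_\rho)\le2\eta\le\theta_0$, and $\omega(S)\le\eta$ implies $\theta_1(S)<1/160$. Also $1/\kappa\ge L$.

For (1), apply Theorem 7 at density $\rho$. The base of the power in (6) is at most $1/e$ once $p^2\log(\Delta L)$ exceeds an absolute constant. The failure probability is then at most $1/(2n)+e^{-L}\le1/n$. Smaller densities follow, because subsets of recoverable sets are recoverable.

For (2), let $S$ satisfy $\omega(S)\le\eta$ and fail to be recoverable for some $\varphi$. Take $h$ satisfying (4). Using Lemma 3(ii), send $T_0\subset T$ with $\omega(T\setminus T_0)<\eta$. The set $Z=B\setminus T_0$ has $\omega(Z)\le2\eta$. Let $\sigma$ be the sign vector of $h$ on $Z$, and take $w$ from Lemma 11(ii).

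We grow a known set $R$ with $T_0\subset R\subset B$, starting from $T_0$. As columns enter $R$, both parties orthonormalize them, skipping dependent columns, and obtain vectors $e_1,e_2,\dots$. For each $e_j$ the sender rounds $\langle w,e_j\rangle$ up or down to a multiple $\varepsilon k_j$ of $\varepsilon=\eta/\sqrt L$, and sends $k_j$. Let $\hat w=\sum_j\varepsilon k_je_j$, and let $\Pi$ be the orthogonal projection onto the span of the columns in $R$. We show below that the roundings can be chosen so that, at all times,

$$\|A^T(\hat w-\Pi w)\|_\infty\le\eta .\tag{11}$$

For $y\in Y_R$, the vector $Ay_{R^c}=-Ay_R$ lies in the range of $\Pi$. So (11) gives

$$|\langle\hat w,Ay_{R^c}\rangle-\langle\sigma,y_{R^c}\rangle|\le4\eta .\tag{12}$$

Suppose that $[h]_{Z\setminus R}>\Lambda$, which the sender indicates by one bit. Then $y=h/[h]_{R^c}$ has $\langle\sigma,y_{R^c}\rangle>1/2$. The receiver selects, by a fixed rule, a maximizer $g\in Y_R$ of $\langle\hat w,Ag_{R^c}\rangle$. By (12),

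$$[g]_{Z\setminus R}\ge\tfrac12-8\eta>\tfrac14 .$$

Lemma 3(iii), applied to $|g_{R^c}|$, sends a nonempty set $J\subset Z\setminus R$ at cost $C|J|$. Add $J$ to $R$ and repeat. When the process stops, $[h]_{R^c}\le2\Lambda$.

To obtain (11), round randomly without bias, and halt if (11) is ever violated. For each $i$, the numbers $\langle A_i,\hat w-\Pi w\rangle$ form a martingale. Its $j$th increment lies in a predictable interval of length $\varepsilon|\langle A_i,e_j\rangle|$, and the squares of these lengths sum to at most $\varepsilon^2$. By the maximal Azuma–Hoeffding inequality, a violation has probability at most $2ne^{-2L}<1$. Suitable roundings therefore exist.

Give the integer $k$ the weight $\varepsilon e^{-\varepsilon|k|}/3$. There are at most $|B|$ integers $k_j$, and $\sum_j|\langle w,e_j\rangle|\le3|B|$. Their total cost is at most $\frac12|B|\log L+C|B|$.

Now Lemma 6 sends $Q\subset S$ with $|Q|\ge a-\Lambda/8$. By (4),

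$$|Q|\ge|T|,\qquad|Q|\ge\frac d2-\frac\Lambda8\ge\max\Big(\frac{|B|}2,\frac d4\Big).$$

The whole message thus costs at most $|Q|\log(C_3L/\rho)$. For $r\le e^{-4}\rho/(C_3L)$, inequality (2) gives

$$|Q|\log(1/r)-\mathrm{cost}\ge4|Q|\ge d\ge L .$$

Lemmas 3(i) and 11(i) bound the failure probability by $e^{-L}+1/(2n)\le1/n$. □

## 3. Conclusion

For an arbitrary matrix, a small null space ratio at exponent $q$ on a random support yields recovery of all vectors on a random support at smaller exponents. For fixed $p>0$, a constant margin suffices and the density falls by at most a factor depending on $p$ and the target probability. With an inverse polylogarithmic margin, the comparison reaches $p=0$ at a nearly polylogarithmic cost for fixed $q$. In incoherent tight frames, all the problems $(P_p)$, $0\le p\le1$, return the same sparsest solution for every signal on most supports of size $cm/\log^2n$. Without a sufficiently strong margin, a polynomial loss can occur for $0.9\le p<1$.

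These results concern global minimizers, and we have not optimized the constants. We do not know whether the logarithmic factors in Theorem 10, or the second logarithm in Theorem 12(2), are necessary.
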